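\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{observation}{Observation}

\begin{document}
\title{\LARGE \bf A Short Convergence Proof for Formation Control
With Broadcast Updates}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a short convergence proof for the broadcast-based
formation controller of Molinari and Raisch over strongly connected
time-varying networks. The proof follows one scalar, the product of the
distances of all states from a level below them, and bounds its growth
in a single update. It uses no products of transition matrices and no
induction over agents. A counterexample shows that the original theorem
is false if read literally, since it lets the coupling weights vanish.
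The theorem is therefore proved under one additional condition on these
weights. With constant controller parameters and update intervals
bounded above and away from zero, the condition holds for fading
coefficients bounded above and away from zero. It also holds almost
surely for positive random fading with a time-invariant distribution,
as in the original simulation.
\end{abstract}

\section{Introduction}
\label{sec:intro}
Mobile agents that are to move into a formation must agree on where to
place it. When they share a wireless channel, they can do so by
broadcasting simultaneously and treating the superimposed signal as a
weighted average. Molinari and Raisch \cite{molinari2019} designed such
a controller, building on \cite{almeida2012}. Their main result,
\cite[Theorem 1]{molinari2019}, states that the formation is reached if
the network is strongly connected at every update. Its proof establishes
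irreducibility and primitivity of each transition matrix and then
appeals to Wolfowitz's theorem \cite{wolfowitz1963}.

That theorem concerns a finite set of matrices, whereas fading can
generate infinitely many. Some uniformity is then needed, and we show
that without it the conclusion of \cite[Theorem 1]{molinari2019} can
fail. Later work on a related controller \cite{epp2026} assumes a
uniform bound on the ergodicity coefficient of products of channel
matrices.

For weights bounded away from zero, convergence of averaging is
classical, see \cite{tsitsiklis1986,blondel2005,moreau2005} and the
review \cite{proskurnikov2019}. The usual direct proof follows the
spread of information through a block of updates and shows that every
block contracts the range of the states. Vanishing weights are treated,
e.g., in \cite{shi2012}. Other proofs sort the states
\cite{hendrickx2013} or construct a time-varying quadratic Lyapunov
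function \cite{nedic2014}.

The proof given here rests on one inequality for one update: up to a
factor set by the weights, the product of the entries of a positive
vector grows at least by the ratio of its largest to its smallest entry.
Since the product stays bounded, this ratio cannot stay large, and
consensus follows. Besides strong connectivity, we assume only that,
infinitely often, the weights stay above some fixed positive threshold
for $2n+1$ consecutive updates, $n$ being the number of agents.

The ingredients have a history. The quotient of products in
Proposition~\ref{prop:product} is the function minimized by Djokovi\'c
\cite{djokovic1970} and London \cite{london1971} to scale a matrix to
doubly stochastic form, see \cite[Section 3.2]{idel2016}. The
proposition quantifies its growth near the boundary of the positive
orthant. Following a path from a largest to a smallest entry is a
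familiar way to estimate Perron vectors, and the ratio of these entries
is used for consensus in \cite{sepulchre2010}. We have not found the
product used to prove consensus over time-varying networks.

Sections \ref{sec:notation}--\ref{sec:control} recall the setting of
\cite{molinari2019}. The theorem and its entire proof are in
Section~\ref{sec:conv}. Section~\ref{sec:compare} compares the proof
with the usual one. Section~\ref{sec:scenarios} verifies the added
condition for bounded and for random fading and gives the
counterexample. Section~\ref{sec:concl} concludes.

\section{Notation}
\label{sec:notation}
We write $\mathbb{N}_0$ for the nonnegative integers,
$\mathbb{R}_{>0}$ for the positive reals, and $\mathbf{1}$ for a vector
of ones. A matrix is row-stochastic if it is nonnegative and each row
sums to one. In a directed graph, $(j,i)$ is the arc from $j$ to $i$.
The graph is strongly connected if every node can be reached from every
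node along one or more arcs.

For $\varepsilon>0$, a nonnegative square matrix $W$ is called
\emph{$\varepsilon$-connected} if all its diagonal entries are at least
$\varepsilon$ and the arcs $(j,i)$ with $[W]_{ij}\geq\varepsilon$ form a
strongly connected graph.

\section{Problem Description}
\label{sec:problem}
Each agent $i\in\mathcal{N}=\{1,\dots,n\}$ is a single integrator with
position $\mathbf{p}_i=[x_i,y_i]'$ and has a prescribed displacement
$\mathbf{d}_i=[d_i^x,d_i^y]'$. Communication takes place at times
$t_0<t_1<\cdots$, where $t_k\to\infty$. We set
$\Delta(k)=t_{k+1}-t_k$. The network at time $t_k$ is a directed graph
$\mathcal{G}(k)=(\mathcal{N},\mathcal{A}(k))$, assumed strongly
connected throughout. The formation is \emph{achieved} if, for some
$\mathbf{p}^*\in\mathbb{R}^2$,
\begin{equation}
\label{eq:formation}
\forall i\in\mathcal{N},\quad
\lim_{t\to\infty}\mathbf{p}_i(t)=\mathbf{p}^*+\mathbf{d}_i .
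\end{equation}
The two coordinates obey separate equations of the same form, so we
write only those for $x$. With $\tilde x_i:=x_i-d_i^x$, the goal is that
all $\tilde x_i$ have a common limit.

\section{Communication System}
\label{sec:comm}
At time $t_k$, every agent $j$ broadcasts $\tilde x_j(t_k)$ and, on a
separate channel, the constant $1$. Along an arc
$(j,i)\in\mathcal{A}(k)$, both signals are multiplied by an unknown
fading coefficient $\xi_{ij}(k)>0$. Agent $i$ receives the two sums over
its incoming arcs. Their quotient is
$\sum_j h_{ij}(k)\tilde x_j(t_k)$, where
\begin{equation}
\label{eq:h}
h_{ij}(k):=
\frac{\xi_{ij}(k)}{\sum_{l:\,(l,i)\in\mathcal{A}(k)}\xi_{il}(k)}
\end{equation}
for $(j,i)\in\mathcal{A}(k)$, and $h_{ij}(k):=0$ otherwise. Thus
$\sum_j h_{ij}(k)=1$.

\section{Control Strategy}
\label{sec:control}
Agent $i$ keeps an auxiliary state $\vartheta_i$; let
$\tilde\vartheta_i:=\vartheta_i-d_i^x$. The design parameters are
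$\sigma_k\in(0,1)$ and $a_i(k),b_i(k)\in\mathbb{R}_{>0}$. In the shifted
variables, the closed loop of \cite{molinari2019} reads as follows.
\begin{itemize}
\item[$\blacksquare$] At time $t_k$, the position does not jump, and
\end{itemize}
\begin{equation}
\label{eq:jump}
\tilde\vartheta_i(t_k^+)=(1-\sigma_k)\tilde\vartheta_i(t_k)
+\sigma_k\sum_{j=1}^n h_{ij}(k)\tilde x_j(t_k).
\end{equation}
\begin{itemize}
\item[$\blacksquare$] On the interval $(t_k,t_{k+1}]$,
\end{itemize}
\begin{equation}
\label{eq:flow}
\dot{\tilde x}_i=-a_i(k)(\tilde x_i-\tilde\vartheta_i),\qquad
\dot{\tilde\vartheta}_i=b_i(k)(\tilde x_i-\tilde\vartheta_i).
\end{equation}
Collect the $N:=2n$ \emph{states} $\tilde x_i,\tilde\vartheta_i$ in a
vector $\mathbf{z}$. By linearity,
$\mathbf{z}(t_{k+1})=\Omega_k\mathbf{z}(t_k)$ for an $N\times N$
transition matrix $\Omega_k$.

\section{Convergence}
\label{sec:conv}
Let $\varepsilon_k$ be the largest number for which $\Omega_k$ is
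$\varepsilon_k$-connected. By Observation~\ref{obs:avg} below, it exists
and is no smaller than the least positive entry of $\Omega_k$.

\begin{theorem}
\label{thm:main}
Let the agents follow (\ref{eq:jump})--(\ref{eq:flow}), with
$\mathcal{G}(k)$ strongly connected for all $k\in\mathbb{N}_0$. If, for
each of the two coordinates,
\begin{equation}
\label{eq:cond}
\gamma:=\limsup_{k\to\infty}\,
\varepsilon_k\varepsilon_{k+1}\cdots\varepsilon_{k+N}>0,
\end{equation}
then the formation (\ref{eq:formation}) is achieved from every initial
state.
\end{theorem}

Condition (\ref{eq:cond}) is the only addition to
\cite[Theorem 1]{molinari2019}, and it cannot be omitted
(Proposition~\ref{prop:counter}). It holds whenever the positive entries
of the $\Omega_k$ are bounded away from zero. In particular, it holds if
the $\Omega_k$ come from a finite set, as in Wolfowitz's theorem.

For the proof, we first solve (\ref{eq:flow}). The difference
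$\tilde x_i-\tilde\vartheta_i$ decays at rate $a_i+b_i$. Hence, for
$t\in(t_k,t_{k+1}]$,
\begin{equation}
\label{eq:solution}
\begin{aligned}
\tilde x_i(t)&=(1-\alpha_i)\tilde x_i(t_k)
+\alpha_i\tilde\vartheta_i(t_k^+),\\
\tilde\vartheta_i(t)&=\beta_i\tilde x_i(t_k)
+(1-\beta_i)\tilde\vartheta_i(t_k^+),
\end{aligned}
\end{equation}
where
\[
\frac{\alpha_i}{a_i}=\frac{\beta_i}{b_i}
=\frac{1-e^{-(a_i+b_i)(t-t_k)}}{a_i+b_i}.
\]
Note that $\alpha_i,\beta_i>0$ and $\alpha_i+\beta_i<1$.

\begin{observation}
\label{obs:avg}
Each state at a time $t\in(t_k,t_{k+1}]$ is a convex combination of the
states at time $t_k$. The matrix $\Omega_k$ is row-stochastic and is
$\varepsilon$-connected for $\varepsilon$ its least positive entry.
\end{observation}

Indeed, substitute (\ref{eq:jump}) into (\ref{eq:solution}). The weights
are nonnegative and sum to one. Each state gives positive weight to
itself, $\tilde x_i$ and $\tilde\vartheta_i$ give positive weight to
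each other, and $\tilde x_i$ gives positive weight to $\tilde x_j$ for
$(j,i)\in\mathcal{A}(k)$. These arcs form a strongly connected graph
because $\mathcal{G}(k)$ is one.

\begin{proposition}
\label{prop:product}
If $W$ is an $\varepsilon$-connected $N\times N$ matrix and
$u\in\mathbb{R}_{>0}^N$, then
\begin{equation}
\label{eq:product}
\frac{\prod_{i=1}^N (Wu)_i}{\prod_{i=1}^N u_i}\;\geq\;
\varepsilon^N\,\frac{\max_i u_i}{\min_i u_i}.
\end{equation}
\end{proposition}
\begin{proof}
Take a path through distinct nodes $l_0,\dots,l_p$ from a largest to a
smallest entry of $u$, along arcs of weight at least $\varepsilon$
($p=0$ if $u$ is constant). Then
$(Wu)_{l_s}\geq\varepsilon u_{l_{s-1}}$ for $s=1,\dots,p$, and
$(Wu)_i\geq\varepsilon u_i$ for every other $i$. Multiplying, the left
side of (\ref{eq:product}) is at least
$\varepsilon^N\prod_{s=1}^p u_{l_{s-1}}/u_{l_s}
=\varepsilon^N u_{l_0}/u_{l_p}$.
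\end{proof}

\medskip
\noindent\emph{Proof of Theorem~\ref{thm:main}:}
Let $m_k$ and $M_k$ be the smallest and the largest state at time $t_k$.
By Observation~\ref{obs:avg}, all states remain in $[m_k,M_k]$ from
$t_k$ on. Thus $m_k\uparrow m$ and $M_k\downarrow M$ for some
$m\leq M$, and it suffices to show that $m=M$.

Fix a level $c<m$. For all $k$ large enough that $m_k>c$, set
\[
P_k:=\prod_{i=1}^N\big(z_i(t_k)-c\big),\qquad
\rho_k:=\frac{M_k-c}{m_k-c}.
\]
Then $\rho_k\downarrow\rho:=(M-c)/(m-c)$. Since
$\Omega_k\mathbf{1}=\mathbf{1}$, Proposition~\ref{prop:product} with
$u=\mathbf{z}(t_k)-c\mathbf{1}$ gives
\begin{equation}
\label{eq:growth}
P_{k+1}\geq\varepsilon_k^N\rho_k P_k .
\end{equation}
Multiply $T$ consecutive instances of (\ref{eq:growth}). Every factor of
$P_k$ and of $P_{k+T}$ lies in $[m_k-c,\,M_k-c]$, so
\begin{equation}
\label{eq:window}
(\varepsilon_k\cdots\varepsilon_{k+T-1})^N\rho_{k+T}^{\,T}
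\leq\frac{P_{k+T}}{P_k}\leq\rho_k^N .
\end{equation}
For $T=N+1$, the upper limit as $k\to\infty$ yields
$\gamma^N\rho^{N+1}\leq\rho^N$, that is,
\[
\gamma^N(M-c)\leq m-c .
\]
Letting $c\uparrow m$ gives $M=m$. The same argument applies to the
$y$-coordinate, and (\ref{eq:formation}) follows.\hfill$\blacksquare$

\section{Comparison With the Standard Approach}
\label{sec:compare}
The usual direct proof tracks the set of states influenced by an extreme
one. It shows by induction that this set grows at each update, bounds
the weight accumulated over $N-1$ updates, deduces a contraction for the
block, and iterates over blocks. That argument also yields
Theorem~\ref{thm:main}, so the contribution here is the proof.

In Section~\ref{sec:conv}, connectivity is used through one path in one
graph, and paths at different times are never joined. The $N+1$ updates
in (\ref{eq:cond}) serve only to weaken the hypothesis. If
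$\varepsilon_k\geq\varepsilon>0$ for all $k$, the proof ends at
(\ref{eq:growth}): the positive sequence $P_k$ is bounded, so
$\varepsilon^N\rho\leq1$ for every $c<m$, which forces $M=m$.

No rate is claimed in \cite[Theorem 1]{molinari2019}, but
(\ref{eq:window}) provides one. It is weaker than the rate from the
block argument, which has $N-1$ factors in place of $2N$.

\begin{corollary}
\label{cor:rate}
Let every $\mathcal{G}(k)$ be strongly connected, and put
$D_k:=M_k-m_k$ and $q_k:=\varepsilon_k\cdots\varepsilon_{k+2N-1}$. Then
\[
D_{k+2N}\leq(1-q_k/6)\,D_k .
\]
In particular, (\ref{eq:cond}) may be replaced by $\sum_k q_k=\infty$.
\end{corollary}
\begin{proof}
Assume $D_k>0$ and choose $c<m_k$ such that $\rho_k=r:=4/q_k$. By
(\ref{eq:window}) with $T=2N$, we have $\rho_{k+2N}\leq r/2$. Let
$\delta=m_k-c$ and $\eta=D_k-D_{k+2N}$. Neither end of $[m_k,M_k]$ moves
by more than $\eta$, so $(r\delta-\eta)/(\delta+\eta)\leq r/2$. Hence
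\[
\eta\geq\frac{r\delta}{r+2}\geq\frac{D_k}{r+2}\geq\frac{q_kD_k}{6}.
\]
Summing over $k$ gives $(M-m)\sum_{k\leq K}q_k\leq12ND_0$ for all $K$,
which proves the last claim.
\end{proof}

\section{Channel Scenarios}
\label{sec:scenarios}
We first translate (\ref{eq:cond}) into conditions on the channel.

\begin{corollary}
\label{cor:fading}
Let every $\mathcal{G}(k)$ be strongly connected, and let
$0<\Delta_1\leq\Delta(k)\leq\Delta_2$. Let the design parameters be
constant or, more generally, let the gains stay in a compact subset of
$\mathbb{R}_{>0}$ and $\sigma_k$ in a compact subset of $(0,1)$. Then
the formation is achieved
\begin{itemize}
\item[(a)] if the fading coefficients stay in a compact subset of
$\mathbb{R}_{>0}$;
\item[(b)] almost surely, if for each pair $(i,j)$ the $\xi_{ij}(k)$ are
positive random variables whose distribution does not depend on $k$.
\end{itemize}
\end{corollary}
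\begin{proof}
Take $\alpha_i,\beta_i$ at $t=t_{k+1}$. Since $1-\alpha_i>\beta_i$ and
$1-\beta_i>\alpha_i$, equations (\ref{eq:jump}) and (\ref{eq:solution})
show that each positive entry of $\Omega_k$ is at least
\[
\sigma_k(1-\sigma_k)\min_i\min\{\alpha_i,\beta_i\}
\]
times the least positive $h_{ij}(k)$. By compactness, the displayed
factor is at least some constant $\kappa>0$. If all fading coefficients
at update $k$ lie in $[1/r,r]$, then (\ref{eq:h}) gives
$\varepsilon_k\geq\kappa/(nr^2)$.

Let $E_k(r)$ be the event that the coefficients lie in $[1/r,r]$ at all
updates $k,\dots,k+N$. Then (\ref{eq:cond}) holds as soon as, for some
$r$, the event $E_k(r)$ occurs for infinitely many $k$. This proves (a).

For (b), let $\eta>0$. A union bound over $n^2(N+1)$ coefficients
provides an $r$ with $\Pr(E_k(r))\geq1-\eta$ for all $k$. The
probability that infinitely many of these events occur is therefore
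\[
\lim_{K\to\infty}\Pr\Big(\bigcup_{k\geq K}E_k(r)\Big)\geq1-\eta .
\]
As $\eta$ was arbitrary, (\ref{eq:cond}) holds almost surely.
\end{proof}

In (b), a coefficient is drawn for every pair and used only if the arc
is present. No independence is required, and the graphs may depend on
the coefficients. This case includes the simulation in
\cite{molinari2019}, where the fading is uniform on $(0,1)$ and so has
no positive lower bound.

It remains to show that strong connectivity alone is not enough.

\begin{proposition}
\label{prop:counter}
There are four agents with a fixed strongly connected graph, constant
design parameters, constant update intervals, and fading coefficients in
$(0,1)$ for which (\ref{eq:formation}) fails.
\end{proposition}
\begin{proof}
Connect the agents in the bidirectional ring $1,2,3,4$ and group them
into the pairs $\{1,2\}$ and $\{3,4\}$. At update $k$, each agent hears
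its partner with coefficient $1-\delta_k$ and its other neighbor with
coefficient $\delta_k:=2^{-k-3}$. Take $\sigma_k=0.8$, $a_i=b_i=0.5$,
and $\Delta(k)=10$. Start all states of the first pair at $0$ and all
states of the second pair at $1$.

By Observation~\ref{obs:avg}, all states stay in $[0,1]$. The largest
state of the first pair increases by at most $\sigma_k\delta_k$ in
(\ref{eq:jump}), and by (\ref{eq:solution}) it does not increase between
updates. It therefore never exceeds $\sum_k\sigma_k\delta_k\leq1/4$. By
symmetry, the states of the second pair never fall below $3/4$. Thus the
$\tilde x_i$ have no common limit.
\end{proof}

The same proof applies with $\delta_k=1/2$ and $\sigma_k=2^{-k-2}$.
Hence, even without fading, the design parameters cannot be left
unrestricted.

\section{Conclusion}
\label{sec:concl}
Convergence of the controller of \cite{molinari2019} over strongly
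connected networks has been derived from a one-step bound on the product
of the shifted states. The original statement needs a condition that
keeps the weights from vanishing, and (\ref{eq:cond}) is sufficient.
With constant parameters and update intervals bounded above and away
from zero, it covers fading bounded in the same way and, almost surely,
positive random fading with a time-invariant distribution. It is not
necessary, and we leave open an exact description of the fading
sequences that lead to a formation.

\end{document}
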